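# How Rough Can the Rough Estimator Be? Sharp Limits of Knowledge Transfer for Causal Effect Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Transfer causal learning takes a rough estimator of a dense propensity score parameter from a source study, corrects a sparse difference on a small target study, and reweights the target outcomes. Existing guarantees need the rough estimator to be consistent. We show that it may be asymptotically orthogonal to the truth. Consider a logistic propensity score, arbitrary bounded outcomes, and $n$ target samples of $d\gg n$ covariates from an unknown sub-Gaussian distribution. If $B$ bits are transferred, the average causal effect can be estimated consistently if and only if $B\ge d/n^{o(1)}$. When $B=d/(\log n)^a$ with $a\ge1$, and the difference has $n^\sigma$ non-zero entries, the minimax mean squared error is $n^{-\gamma+o(1)}$, where
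$$\gamma=\min\Big\{\frac1a,\ (1-\sigma)\Big(\frac1a+\frac2{a+1}\Big)\Big\}.$$
These limits are attained from the source parameter plus Gaussian noise of diverging norm. The method uses Padé approximants for bias correction and Taylor approximants for weighting. The lower bounds hold for every way of summarizing the source model.

## 1 Introduction

Inverse probability weighting (IPW) estimates an Average Causal Effect (ACE) without a model for the outcome, provided that the propensity score (PS) is available. A small study with many confounders cannot fit its own PS model. The $\ell_1$-TCL framework of Wei et al. (2023) for Transfer Causal Learning (TCL) therefore borrows a fitted model from a related study and repairs it in a few coordinates.

### 1.1 Motivating question

In $\ell_1$-TCL, the source enters only through a *rough estimator* of its $d$-dimensional parameter. With $n_{\rm s}$ source samples and an $s$-sparse difference, Wei et al. bound the ACE error by a multiple of $s\sqrt{\log d/n}+sd\sqrt{\log d/n_{\rm s}}$. Their rough estimator is thus very accurate, since even its $\ell_1$ error vanishes.

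The target study, however, wants only one number. *How rough can the rough estimator be, and how much information about the source model has to reach the target?* The question arises whenever the source model is undersampled, compressed, or perturbed before release.

### 1.2 Literature

Guarantees for transfer with a sparse difference (Bastani, 2021; Li et al., 2022; Tian and Feng, 2023; Wei et al., 2023) contain the error of a source or pooled fit, and are uninformative when that error is large. Kovačević et al. (2026) study privatized sources, but for prediction risk. For a sparse logistic PS with no dense part, Wang and Shah (2024) obtain root-$n$ estimation with arbitrary outcome regressions when $s\log d\ll\sqrt n$. We adopt their debiasing device. Celentano and Wainwright (2023) and Chen et al. (2024) estimate causal functionals without consistent nuisance estimates. They take $n\asymp d$, parametric outcome models and, when $d>n$, access to the covariance of a Gaussian-like design.

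The closest ideas come from measurement error models. Unbiased estimation of analytic functions under normal noise (Stefanski, 1989) gives corrected logistic scores (Huang and Wang, 2001; Buzas, 2009) and corrected IPW weights (McCaffrey et al., 2013). These exact corrections have variance exponential in the noise variance, which confines them to noise variances $\mathcal O(\log n)$. We go further by correcting polynomial approximations instead, a principle familiar from functional estimation (Cai and Low, 2011).

Our lower bounds combine moment matching along a hidden direction (Diakonikolas et al., 2017) with hypercontractivity, as used for one-way communication by Gavinsky et al. (2008) and Sahasranand and Tyagi (2020).

### 1.3 Contribution

We find the amounts of transferred information that are necessary and sufficient for consistent and for root-$n$ ACE estimation. We also find the exact minimax exponents for both the ACE and the sparse difference, at every sparsity $s=n^\sigma$ with $\sigma<1$. In particular, a rough estimator with Gaussian noise may have squared error $n^{o(1)}$, and this cannot be improved.

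### 1.4 Notations

We write $\|\cdot\|$ for the Euclidean norm, $G$ for a standard normal variable, and $\mathrm{He}_j$ for the monic Hermite polynomials orthogonal under its law. Positive constants $c,C$ may change between lines and depend only on the constant $\kappa$ below. Bounds are stated for all sufficiently large $n$.

## 2 Methodology

### 2.1 Background

The target study has $n$ independent copies of $(X,Z,Y)$, with covariates $X\in\mathbb R^d$, treatment $Z\in\{0,1\}$ and outcome $Y=ZY_1+(1-Z)Y_0$. The ACE is $\tau=\mathbb E[Y_1-Y_0]$. We assume $(Y_0,Y_1)\perp\!\!\!\perp Z\mid X$ and
$$\mathbb P(Z=1\mid X)=\frac1{1+e^{-t}},\qquad t=X^\top(\beta_{\rm s}+\Delta),$$
where $\beta_{\rm s}$ is the source parameter and $\Delta$ is the difference. With $S=2Z-1$, the IPW identity reads $\tau=\mathbb E[S(1+e^{-St})Y]$.

### 2.2 Problem setup

**Model class.** Fix $\kappa$ larger than a suitable absolute constant. The class $\mathcal P$ consists of all models as above with
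$$|Y_0|,|Y_1|\le1,\qquad \|\beta_{\rm s}\|,\|\Delta\|\le\kappa,\qquad\|\Delta\|_0\le s,$$
$$\mathbb E\,e^{(u^\top X)^2/\kappa^2}\le2\quad\text{and}\quad \mathbb E(u^\top X)^2\ge\kappa^{-2}\quad\text{for all unit vectors }u.$$
The covariate law and the outcome regressions are otherwise arbitrary.

**Amount of transferred knowledge.** The target receives a message $M\sim Q_{\beta_{\rm s}}$, independent of its own sample.

**Definition 1.** A channel $Q$ has *budget* $B\ge1$ if some law $\bar Q$ satisfies $\mathrm{KL}(Q_\beta\,\|\,\bar Q)\le B$ for all $\|\beta\|\le\kappa$.

Every $B$-bit message has budget $B$, even with public randomness. We study
$$\mathcal R_\tau(B)=\inf_{Q,\hat\tau}\sup_{\mathcal P}\mathbb E(\hat\tau-\tau)^2,\qquad \mathcal R_\Delta(B)=\inf_{Q,\hat\Delta}\sup_{\mathcal P}\mathbb E\|\hat\Delta-\Delta\|^2,$$
where $Q$ ranges over channels with budget $B$. The main example is the *Gaussian rough estimator* with known mean squared error $\nu\ge1$,
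$$\tilde\beta=\beta_{\rm s}+\xi,\qquad \xi\sim N(0,(\nu/d)I_d),\tag{1}$$
which has budget $\kappa^2d/(2\nu)$.

### 2.3 Proposed method

We start from (1). Adding and subtracting a fresh copy of the noise gives two independent rough estimators $\tilde\beta,\tilde\beta'$, as in Rasines and Young (2023). We also halve the target sample. In this subsection and Appendix A, $n$ is the size of each half and $\nu$ is the error of each copy. These factors of two affect no rate. The constants $C_0,C_\gamma,\mu$ and the level $s'=\mathcal O(s)$ are specified in Appendix A.

**Corrected polynomials.** The noise in $x^\top\tilde\beta$ has variance $V(x)=\nu\|x\|^2/d$. For a polynomial $p$, let
$$p^\sharp(w;V)=\mathbb E\,p(w+\mathrm i\sqrt V G),\qquad \hat p(w,x)=p^\sharp\big([w];\min\{V(x),C_0\nu\}\big),$$
where $[w]$ is $w$ clipped at $\pm C_0\sqrt{\nu\log n}$. We apply this to the Taylor polynomial and the diagonal Padé numerator of the exponential:
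$$T_K(y)=\sum_{k=0}^K\frac{y^k}{k!},\qquad P_K(y)=\sum_{k=0}^Kc_{K,k}\frac{y^k}{k!},\qquad c_{K,k}=\prod_{j=0}^{k-1}\frac{K-j}{2K-j}.$$

**Bias correction for the PS model.** On the first half of the sample, form
$$\hat\Psi(D)=\frac1n\sum_i x_iS_i\,\hat P_{K_1}\big(-S_ix_i^\top(\tilde\beta+D),x_i\big).$$
Run iterative hard thresholding (Jain et al., 2014) from $D=0$. Each step keeps the $s'$ entries of $D+\mu\hat\Psi(D)$ that are largest in magnitude, and projects the result onto the ball of radius $\kappa$. Let $\hat\Delta$ be the iterate after $\lceil2\mu^{-2}\log n\rceil$ steps.

**Plug-in estimation for the ACE.** Still on the first half, compute
$$\hat v=\frac1n\sum_i x_iy_i\,\hat T_{K_2}\big(-S_ix_i^\top(\tilde\beta+\hat\Delta),x_i\big).$$
Let $\|\cdot\|_*$ be the Euclidean norm of the $2s'$ largest entries in magnitude. On the second half, choose offsets $\gamma_i$ minimizing $\|\frac1n\sum_i\gamma_ix_i-\hat v\|_*$ subject to $\frac1n\sum_i\gamma_i^4\le C_\gamma$. This is a convex program. The estimator is
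$$\hat\tau=\frac1n\sum_i S_i\Big\{1+\hat T_{K_3}\big(-S_ix_i^\top(\tilde\beta'+\hat\Delta),x_i\big)\Big\}(y_i-\gamma_i),\tag{2}$$
computed on the second half and clipped to $[-2,2]$.

## 3 Theoretical Analysis

**Main theoretical results.** For fixed $\alpha>0$ and $\sigma\in[0,1)$, let $n\to\infty$ in the regime
$$d\ge\max\{n^{1+\alpha},s^2\},\qquad\log d=n^{o(1)},\qquad 1\le s=n^{\sigma+o(1)}.\tag{3}$$

**Theorem 1 (Thresholds).** *Assume (3).*

*(I) $\mathcal R_\tau(B)\to0$ if and only if $d/B\le n^{o(1)}$.*

*(II) If $\sigma<1/2$, then $\mathcal R_\tau(B)=\mathcal O(1/n)$ if and only if $d/B=\mathcal O(1)$.*

**Theorem 2 (Minimax exponents).** *Assume (3), and let $d/B=(\log n)^{a+o(1)}$ with $a\ge1$. Then*
$$\mathcal R_\Delta(B)=n^{o(1)}\Big(\frac sn\Big)^{\frac2{a+1}},\qquad \mathcal R_\tau(B)=n^{o(1)}\Bigg\{\underbrace{\Big(\frac1n\Big)^{\frac1a}}_{\text{weighting error}}+\underbrace{\Big(\frac sn\Big)^{\frac1a+\frac2{a+1}}}_{\text{bias correction error}}\Bigg\}.$$

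All upper bounds are attained by the method of Section 2.3. Both theorems therefore also hold for the fixed channel (1), with $\nu$ in place of $d/B$. Appendix A gives the upper bounds, Appendix B the lower bounds, and Appendix C combines them.

**Interpretations.** As $\nu\to\infty$, the cosine between $\tilde\beta$ and $\beta_{\rm s}$ tends to zero, and each estimated log-odds is dominated by noise. The ACE remains estimable because this noise is nearly independent across subjects when $d\gg n$.

The exponents reflect a trade-off in the degree. Up to lower-order factors, correcting a polynomial of degree $K$ inflates the variance by $(\nu/K)^K$. The weights must approximate the exponential itself, at a squared bias of $K^{-K}$. An estimating equation for $\Delta$ needs only a *ratio* of polynomials to approximate the odds, and Padé approximation does this at a squared bias of $K^{-2K}$.

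For $a=1$, the risk agrees up to $n^{o(1)}$ with the rate $1/n+(s\log d/n)^2$ of Wang and Shah (2024) for a model with no dense part. Thus $1/\log n$ bits per covariate nearly remove the cost of the dense part. In general, the sparse difference does not affect the ACE exponent until $s=n^{2a/(3a+1)}$. This boundary moves from $n^{1/2}$ towards $n^{2/3}$ as the rough estimator deteriorates.

**Additional results for bits and source samples.** With public randomness, the theorems hold when $B$ counts transmitted bits. This follows from rejection sampling (cf. Harsha et al., 2010), although the encoder is not computationally efficient.

Suppose (1) has budget $B=\kappa^2d/(2\nu)$, and put $L=dQ_\beta/dQ_0$. Draw $\lceil e^{4B}\rceil$ public vectors from $Q_0$, accept each with probability $\min\{1,e^{-3B}L\}$, and send the index of the first acceptance. This takes at most $6B+2$ bits. Under $Q_\beta$ we have $\log L\sim N(m,2m)$ with $m\le B$, so $Q_\beta(L>e^{3B})\le e^{-B}$. The probability of no acceptance is at most $\exp(-e^B/2)$. The output is thus within total variation $2e^{-B}$ of (1), which is negligible because $B\ge n$ in our upper bounds.

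Likewise, $n_{\rm s}$ source pairs $(X,Z)$ have budget $n_{\rm s}$ whenever their covariate law does not depend on $\beta_{\rm s}$, so the lower bounds apply with $B=n_{\rm s}$. For a balanced source with $X\mid S\sim N(S\beta_{\rm s}/2,I_d)$, the sufficient statistic $2n_{\rm s}^{-1}\sum_iS_ix_i$ is exactly (1) with $\nu=4d/n_{\rm s}$. For that source, the upper and lower bounds both hold with $B=n_{\rm s}$.

## 4 Conclusion and Discussion

Transfer for causal effect estimation can succeed with far less information than is needed to reconstruct the source model. The results have three limitations. First, the estimator uses the known Gaussian law of the noise. Second, the theory is asymptotic, and we make no claim about small samples. Third, the class $\mathcal P$ has sub-Gaussian covariates and log-odds, whereas Wei et al. (2023) assume bounded entries and strict overlap. Our upper bounds remain valid if strict overlap is added, but our lower bounds use unbounded log-odds. The sharp exponents under strict overlap are left open, as is the value of letting the target query the source.

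## References

- Bastani, H. (2021). Predicting with proxies: Transfer learning in high dimension. *Management Science* 67.
- Buzas, J. (2009). A note on corrected scores for logistic regression. *Statist. Probab. Lett.* 79.
- Cai, T. and Low, M. (2011). Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. *Ann. Statist.* 39.
- Celentano, M. and Wainwright, M. (2023). Challenges of the inconsistency regime. arXiv:2309.01362.
- Chen, X., Liu, L. and Mukherjee, R. (2024). Method-of-moments inference for GLMs and doubly robust functionals under proportional asymptotics. arXiv:2408.06103.
- Diakonikolas, I., Kane, D. and Stewart, A. (2017). Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures. *FOCS*.
- Gavinsky, D., Kempe, J., Kerenidis, I., Raz, R. and de Wolf, R. (2008). Exponential separation for one-way quantum communication complexity, with applications to cryptography. *SIAM J. Comput.* 38.
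- Harsha, P., Jain, R., McAllester, D. and Radhakrishnan, J. (2010). The communication complexity of correlation. *IEEE Trans. Inform. Theory* 56.
- Huang, Y. and Wang, C. Y. (2001). Consistent functional methods for logistic regression with errors in covariates. *JASA* 96.
- Indritz, J. (1961). An inequality for Hermite polynomials. *Proc. AMS* 12.
- Jain, P., Tewari, A. and Kar, P. (2014). On iterative hard thresholding methods for high-dimensional M-estimation. *NeurIPS*.
- Kovačević, F., Cyffers, E., Sarao Mannelli, S. and Mondelli, M. (2026). High-dimensional asymptotics and dataset selection for private transfer learning. arXiv:2610.02578.
- Li, S., Cai, T. and Li, H. (2022). Transfer learning for high-dimensional linear regression. *JRSS B* 84.
- McCaffrey, D., Lockwood, J. and Setodji, C. (2013). Inverse probability weighting with error-prone covariates. *Biometrika* 100.
- O'Donnell, R. (2014). *Analysis of Boolean Functions*. Cambridge.
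- Rasines, D. and Young, G. (2023). Splitting strategies for post-selection inference. *Biometrika* 110.
- Sahasranand, K. and Tyagi, H. (2020). Communication complexity of distributed high dimensional correlation testing. arXiv:2005.10571.
- Stefanski, L. (1989). Unbiased estimation of a nonlinear function of a normal mean with application to measurement error models. *Comm. Statist. Theory Methods* 18.
- Tian, Y. and Feng, Y. (2023). Transfer learning under high-dimensional generalized linear models. *JASA* 118.
- Vershynin, R. (2018). *High-Dimensional Probability*. Cambridge.
- Wang, Y. and Shah, R. (2024). Debiased inverse propensity score weighting for estimation of average treatment effects with high-dimensional confounders. *Ann. Statist.* 52.
- Wei, S., Zhang, H., Moore, R., Kamaleswaran, R. and Xie, Y. (2023). Transfer learning for causal effect estimation. arXiv:2305.09126.

## Appendix A. Non-Asymptotic Recovery Guarantees

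Throughout this appendix, $1\le\nu\le d/n$ and $N:=n/(s\log d)\ge1$. Write $t_D=X^\top(\beta_{\rm s}+D)$ and
$$A_K=\big(C_1+C_1\sqrt{\nu\log n}/K\big)^K,$$
where $C_1$ is sufficiently large in terms of $\kappa$ and $C_0$. All degrees are assumed to satisfy $1\le K\le\log n$ and $A_K\le n$.

Call $p(y)=\sum_{k\le K}c_ky^k/k!$ *admissible* if all $|c_k|\le1$. In that case $p'$ is admissible and $|p(y)|\le e^{|y|}$. Both $T_K$ and $P_K$ are admissible.

### A.1 Guarantee for PS model estimation

**Lemma 1.** *Let $p$ be admissible and $C_0$ sufficiently large. Then $|\hat p|$ and $|\partial_w\hat p|$ are at most $\min\{A_K,2e^{|w|+C_0\nu/2}\}$. Moreover, for $\|D\|\le\kappa$,*
$$\big\|\mathbb E_\xi\,\hat p\big(-SX^\top(\tilde\beta+D),X\big)-p(-St_D)\big\|_{L^2}\le2/n.$$

**Lemma 2.** *Let $p$ be admissible, let $U$ be $S$ or $Y$, and put*
$$\hat\Gamma(D)=\frac1n\sum_ix_iU_i\,\hat p\big(-S_ix_i^\top(\tilde\beta+D),x_i\big),\qquad\Gamma(D)=\mathbb E[XUp(-St_D)].$$
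*With probability at least $1-C/n$, we have $\|\hat\Gamma(D)-\Gamma(D)\|_*\le CA_K/\sqrt N$ for all $s'$-sparse $D$ with $\|D\|\le\kappa$.*

**Lemma 3.** *There is $K_0=K_0(\kappa)$ such that, if $K_1\ge K_0$, then with probability at least $1-C/n$,*
$$\|\hat\Delta-\Delta\|\le C\varepsilon_1,\qquad\varepsilon_1:=(C/K_1)^{K_1}+A_{K_1}/\sqrt N.$$
*Consequently, $\mathbb E\|\hat\Delta-\Delta\|^2\le C\varepsilon_1^2$.*

### A.2 Guarantee for the plug-in estimator

**Theorem 3.** *Let $K_1\ge K_0$ and $\varepsilon_2=(C/K_2)^{K_2/2}+A_{K_2}/\sqrt N$. Uniformly over $\mathcal P$,*
$$\mathbb E(\hat\tau-\tau)^2\le C\Big\{\Big(\frac C{K_3}\Big)^{K_3}+\frac\nu n\min\{A_{K_3}^2,e^{C\nu}\}+\varepsilon_1^2(\varepsilon_1+\varepsilon_2)^2\Big\}.$$

### A.3 Proofs

We use standard sub-Gaussian facts (Vershynin, 2018). For $\|D\|\le\kappa$, we have $\|t_D\|_{L^q}\le C\sqrt q$, and each fixed moment of $e^{|t_D|}$ is bounded. A design matrix $\mathbf X$ with at most $d$ rows satisfies $\mathbb P\{\|\mathbf X\|_{\rm op}>C(\sqrt d+y)\}\le2e^{-y^2}$. Hence the event $\mathcal E=\{\|\mathbf X\|^2_{\rm op}\le Cd\}$ has probability at least $1-2e^{-d}$, and $(\mathbb E\|X\|^q)^{1/q}\le C\sqrt d$ for $q\le d$. Taylor's theorem gives
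$$\|e^{-St_D}-T_K(-St_D)\|_{L^2}\le\frac{\big\||t_D|^{K+1}e^{|t_D|}\big\|_{L^2}}{(K+1)!}\le(C/K)^{K/2}.\tag{4}$$

*Proof of Lemma 1.* Since $\|G\|_{L^k}\le\sqrt k$,
$$|p^\sharp(w;V)|\le\sum_{k\le K}\frac{(|w|+\sqrt{VK})^k}{k!}\le\Big(e+e\,\frac{|w|+\sqrt{VK}}K\Big)^K.\tag{5}$$
Also $|p^\sharp|\le\mathbb Ee^{|w|+\sqrt V|G|}\le2e^{|w|+V/2}$ and $\partial_wp^\sharp=(p')^\sharp$. This proves the first claim.

Given $(X,S)$, the variable $w=-SX^\top(\tilde\beta+D)$ has law $N(-St_D,V(X))$. For independent standard normals, $\mathbb E(G'+\mathrm iG)^k=0$ for all $k\ge1$. Therefore $\mathbb E_\xi\,p^\sharp(w;V(X))=p(-St_D)$.

For $q\le d$ we have $\|\sqrt{V(X)}\|_{L^q}\le C\sqrt\nu$ and $\|w\|_{L^q}\le C\sqrt{\nu q}$. Taking $q=4K$ and using (5) gives $\|p^\sharp(w;V(X))\|_{L^4}\le A_K$. Markov's inequality with $q=8\log n$ shows that, for large $C_0$, the probability that either argument is clipped is at most $n^{-8}$. By Hölder's inequality, $\|\hat p-p^\sharp\|_{L^2}\le2A_Kn^{-2}\le2/n$. ∎

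*Proof of Lemma 2.* Fix $D$ and a unit vector $u$. Given $\xi$, $u^\top\hat\Gamma(D)$ is an average of independent variables with sub-Gaussian norm at most $CA_K$. Its conditional mean is $CA_K$-Lipschitz in $\xi$, because $\mathbb E|u^\top X||X^\top z|\le C\|z\|$. By Gaussian concentration, that conditional mean has sub-Gaussian fluctuations of scale $CA_K\sqrt{\nu/d}\le CA_K/\sqrt n$. Its expectation is within $C/n$ of $u^\top\Gamma(D)$ by Lemma 1. Thus, for $y\ge1$,
$$\mathbb P\big\{|u^\top(\hat\Gamma(D)-\Gamma(D))|>CA_K\sqrt{y/n}\big\}\le4e^{-y}.$$

Take a $1/2$-net of the unit sphere on each support of size $2s'$, and a $d^{-2}$-net of the allowed $D$. The number of pairs is at most $e^{Cs\log d}$, so a union bound proves the claim on the net. On $\mathcal E$ the map $\hat\Gamma$ is $CA_Kd$-Lipschitz, and $\Gamma$ is $C$-Lipschitz. The discretization error $CA_K/d$ is negligible. ∎

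*Proof of Lemma 3.* Write $K=K_1$ and $\Psi(D)=\mathbb E[XSP_K(-St_D)]$. Conditioning on $X$ gives
$$\Psi(\Delta)=\mathbb E\Big[X\,\frac{e^tP_K(-t)-P_K(t)}{1+e^t}\Big].$$
The classical Padé remainder formula is
$$e^yP_K(-y)-P_K(y)=\frac{(-1)^Ky^{2K+1}}{(2K)!}\int_0^1e^{zy}z^K(1-z)^K\,dz.$$
Hence $\|\Psi(\Delta)\|\le C\big\||t|^{2K+1}e^{|t|}\big\|_{L^2}/(2K)!\le(C/K)^K$.

Next, $-\nabla\Psi(D)=\mathbb E[XX^\top P_K'(-St_D)]$. Set $c_{K,k}=0$ for $k>K$. Then $0\le c_{K,k}\le2^{-k}$, and $c_{K,k}\to2^{-k}$ as $K\to\infty$. By dominated convergence,
$$\big\|P_K'(-St_D)-\tfrac12e^{-St_D/2}\big\|_{L^2}\le\sum_{k\ge0}(2^{-k-1}-c_{K,k+1})\frac{(C\sqrt k)^k}{k!}\longrightarrow0,$$
uniformly over $\mathcal P$ and $\|D\|\le\kappa$. For unit $u$, both $\mathbb E[(u^\top X)^2e^{\pm St_D/2}]$ are at most $C$, and their product is at least $\kappa^{-4}$ by Cauchy–Schwarz. So there are $K_0$ and $\mu\in(0,1)$, depending only on $\kappa$, such that $-\nabla\Psi(D)$ has spectrum in $[\mu,1/\mu]$ when $K\ge K_0$. Integrating from $\Delta$ to $D$ gives
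$$\|D-\Delta+\mu\{\Psi(D)-\Psi(\Delta)\}\|\le(1-\mu^2)\|D-\Delta\|.$$

Set $s'=\lceil(1+4\mu^{-4})s\rceil$ and $z=D+\mu\hat\Psi(D)$. Let $z^+$ be $z$ after thresholding, and let $\mathcal I$ be the union of the kept indices and $\operatorname{supp}\Delta$. At most $s$ entries of $z_{\mathcal I}$ are dropped. Each is no larger in magnitude than any of the at least $s'-s$ kept entries outside $\operatorname{supp}\Delta$. Therefore
$$\|z^+-z_{\mathcal I}\|\le\sqrt{s/(s'-s)}\,\|(z-\Delta)_{\mathcal I}\|\le(\mu^2/2)\|(z-\Delta)_{\mathcal I}\|.$$
Projection onto the ball preserves sparsity and does not increase the distance to $\Delta$. Since $|\mathcal I|\le2s'$, on the event of Lemma 2 the next iterate $D^+$ satisfies
$$\|D^+-\Delta\|\le(1+\mu^2/2)\big\{(1-\mu^2)\|D-\Delta\|+C\varepsilon_1\big\}\le(1-\mu^2/2)\|D-\Delta\|+C\varepsilon_1.$$
Iterating proves the first claim. The second follows from $\|\hat\Delta-\Delta\|\le2\kappa$ and $\varepsilon_1^2\ge1/n$. ∎

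*Proof of Theorem 3.* Let $h=\hat\Delta-\Delta$ and $v=\mathbb E[XYe^{-St}]$. Since $\hat\tau$ is clipped, events of probability $\mathcal O(1/n)$ may be discarded.

*(i) Balance.* The map $D\mapsto\mathbb E[XYe^{-St_D}]$ is $C$-Lipschitz on the ball. Lemmas 2 and 3 and (4) therefore give $\|\hat v-v\|_*\le C(\varepsilon_1+\varepsilon_2)$.

On the second half, let $\gamma_i^*=x_i^\top(\mathbb EXX^\top)^{-1}v$. These variables have bounded sub-Gaussian norm, and $\mathbb E\gamma_i^*x_i=v$. For large $C_\gamma$, they are feasible with probability $1-\mathcal O(1/n)$ by Chebyshev's inequality. With the same probability, Bernstein's inequality gives $\|\frac1n\sum\gamma_i^*x_i-v\|_\infty\le C\sqrt{\log d/n}$. Since $(\gamma_i)$ is a minimizer,
$$\Big\|\frac1n\sum_i\gamma_ix_i-v\Big\|_*\le2\|\hat v-v\|_*+C/\sqrt N\le C(\varepsilon_1+\varepsilon_2).\tag{6}$$

*(ii) Decomposition.* Condition on the first half and on $\tilde\beta$, so that $h$ is fixed. Put $E_i=e^{-S_it_i}$ and $H_i=S_i(1+E_i)$. Then $\mathbb E[H_i\mid x_i]=0$ and $\mathbb E[E_i\mid x_i]=1$. Let $\hat H_i$ be the weight multiplying $y_i-\gamma_i$ in (2), and let $\bar H_i$ be its mean over the noise in $\tilde\beta'$. Lemma 1, (4) and a second-order expansion give
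$$\bar H_i=H_i-E_ix_i^\top h+R_i,\qquad\|R_i\|_{L^2}\le C\big\{(C/K_3)^{K_3/2}+\|h\|^2+1/n\big\}.$$
Before clipping,
$$\begin{aligned}\hat\tau-\tau={}&\Big(\frac1n\sum H_iy_i-\tau\Big)-h^\top\Big(\frac1n\sum E_iy_ix_i-v\Big)+\frac1n\sum\gamma_i\{(E_i-1)x_i^\top h-H_i\}\\&+h^\top\Big(\frac1n\sum\gamma_ix_i-v\Big)+\frac1n\sum R_i(y_i-\gamma_i)+\frac1n\sum(\hat H_i-\bar H_i)(y_i-\gamma_i).\end{aligned}$$

*(iii) The six terms.* The first two are centered averages with second moments at most $C/n$. Given the covariates, the $\gamma_i$ are fixed and the summands of the third term are independent and centered. Cauchy–Schwarz and the fourth-moment constraint bound its second moment by $C/n$.

The fourth term is at most $C\varepsilon_1(\varepsilon_1+\varepsilon_2)$ in magnitude by (6), since $h$ is $2s'$-sparse. The square of the fifth is at most $Cn^{-1}\sum R_i^2$.

For the sixth, let $\dot H_i$ be $\partial_w\hat T_{K_3}$ evaluated at subject $i$. On $\mathcal E$, the Gaussian Poincaré inequality bounds the second moment of this term over the noise by
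$$\frac\nu d\cdot\frac{\|\mathbf X\|^2_{\rm op}}{n^2}\sum_i\mathbb E_\xi[\dot H_i^2](y_i-\gamma_i)^2\le\frac{C\nu}n\Big(\frac1n\sum_i\mathbb E_\xi\dot H_i^4\Big)^{1/2}.$$
On $\mathcal E$ we have $V(x_i)\le C\nu$, so Lemma 1 gives $\mathbb E[\dot H_i^4\mathbf 1_{\mathcal E}]\le\min\{A_{K_3}^4,e^{C\nu}\}$. Adding the six bounds completes the proof. ∎

## Appendix B. Minimax Lower Bounds

Assume (3). Split $x=(x',x'')$, where $x'$ has $d_0=\lfloor d/2\rfloor$ coordinates. Let $\theta$ be uniform on $\{\pm d_0^{-1/2}\}^{d_0}$, and set $\beta_{\rm s}=(\theta,0)$. Independently, let $\omega\in\mathbb R^{d-d_0}$ equal $s^{-1/2}$ on a uniformly random set of $s$ coordinates and zero elsewhere. In this appendix, $t=\theta^\top x'$ and $u=\omega^\top x''$.

For two draws from this prior, put $r=\theta^\top\theta'$ and $q=\omega^\top\omega'\in[0,1]$. Let $\mathbb G$ be the law under which $X\sim N(0,I_d)$ and $S,Y$ are uniform signs, all independent. Finally, set
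$$c_0=1/(1+\sqrt e),\qquad r_*=C_2\big(B/d+\sqrt{n/d}\big),$$
with $C_2$ a sufficiently large constant.

### B.1 Indistinguishability under a budget

**Lemma 4.** *Let $R_\theta$ be laws with $\mathrm{KL}(R_\theta\|\mathbb G)\le C$. Let $F=F_{\theta,\omega}$ satisfy $\mathbb E_{\mathbb G}F=0$, $\mathbb E_{\mathbb G}F^2\le1$ and $\mathbb E_{\mathbb G}|1+F|\le1+Cn^{-2}$. Let $P_{\theta,\omega}$ be laws within $L^1$ distance $Cn^{-2}$ of the signed measures*
$$c_0(1+F_{\theta,\omega})\mathbb G+(1-c_0)R_\theta.\tag{7}$$
*Suppose that $|\mathbb E_{\mathbb G}F_{\theta,\omega}F_{\theta',\omega'}|\le\rho(q)$ whenever $|r|\le r_*$, where $\rho\ge0$ and $\mathbb Ee^{n\rho(q)}\le1.06$.*

*Then, for any channel with budget $B$, the prior-averaged law of $M$ and $n$ draws from $P_{\theta,\omega}$ is within total variation $1/4$ of a law that depends only on the channel and on $(R_\theta)$.*

**Lemma 5.** *Let $K\ge1$, and let $(G,G')$ be jointly normal with standard marginals and correlation $r$.*

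*(a) There is $f_K$ with $|f_K|\le1$, $\mathbb Ef_K(G)=0$,*
$$|\mathbb Ef_K(G)f_K(G')|\le|r|^K,\qquad|\mathbb Ef_K(G)e^{-G}|\ge(2^{K+1}K!)^{-1/2}.$$

*(b) There are $k_+,k_-$ with $k_+(y)+e^yk_-(y)=1+e^y$, $\mathbb Ek_\pm(G)=0$,*
$$|k_\pm(y)|\le C^Ke^{|y|}(|y|+\sqrt K)^{2K},\qquad|\mathbb Ek_\pm(G)k_\pm(G')|\le(CK|r|)^K+(CK|r|)^{2K}.$$

### B.2 Lower bounds for the ACE and the sparse difference

**Theorem 4.** *(I) For every $K\ge1$,*
$$\mathcal R_\tau(B)\ge\frac c{2^KK!}\min\Big\{1,\frac1{nr_*^K}\Big\}.$$
*(II) If $d/B=(\log n)^{a+o(1)}$ with $a\ge1$, then*
$$\mathcal R_\Delta(B)\ge n^{-\frac{2(1-\sigma)}{a+1}-o(1)},\qquad\mathcal R_\tau(B)\ge n^{-(1-\sigma)\left(\frac1a+\frac2{a+1}\right)-o(1)}.$$

### B.3 Proofs

*Proof of Lemma 4.* *(i) Reduction.* Replacing $P_{\theta,\omega}$ by (7) changes the $n$-fold product by $o(1)$ in $L^1$. The product of (7) is the image, under a fixed Markov kernel, of $n$ draws from each of its two components. Markov kernels contract the $L^1$ norm of signed measures, so it suffices to treat this larger experiment.

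Let $M'$ consist of $M$ and the draws from $R_\theta$. The other $n$ draws $O_i$ have signed density $\Lambda_{\theta,\omega}=\prod_i(1+F_{\theta,\omega}(O_i))$ relative to $\mathbb G^n$. The reference law is obtained by setting $\Lambda=1$. Let $\psi$ be the posterior density of $\theta$ given $M'$, relative to the prior. We must show that
$$\mathbb E_{M'}\mathbb E_{\mathbb G^n}\big|\mathbb E_{\theta,\omega}[\psi(\theta)(\Lambda_{\theta,\omega}-1)]\big|\le1/2.\tag{8}$$

*(ii) Truncation.* Under the joint law of $(\theta,M')$, the mean of $\log\psi$ is their mutual information, which is at most $B+Cn$. The mean of its negative part is at most $1$. With $J=20(B+Cn+1)$, Markov's inequality gives $\mathbb P(\psi>e^J)\le1/20$. Since $\mathbb E_{\mathbb G^n}|\Lambda-1|\le2+o(1)$, replacing $\psi$ by $\bar\psi=\psi\mathbf 1\{\psi\le e^J\}$ changes the left side of (8) by at most $0.1+o(1)$.

*(iii) Overlap.* Let $\mathsf T_b$ be the noise operator on the cube. Bonami's inequality states that $\|\mathsf T_{\sqrt b}f\|_2\le\|f\|_{1+b}$ for $b\in[0,1]$ (O'Donnell, 2014, Chapter 9). For $\lambda\in\mathbb R$ and $b=|\tanh\lambda|$, it gives
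$$\mathbb E_{\theta,\theta'}\big[\bar\psi(\theta)\bar\psi(\theta')e^{\lambda d_0r}\big]=(\cosh\lambda)^{d_0}\langle\bar\psi,\mathsf T_{\tanh\lambda}\bar\psi\rangle\le e^{d_0\lambda^2/2}\|\bar\psi\|_{1+b}^2\le e^{d_0\lambda^2/2+2J|\lambda|}.$$
The last step uses $\bar\psi\le e^J$ and $\mathbb E_\theta\bar\psi\le1$. By Chernoff's bound, the set $\{|r|>2J/d_0+y\}$ has $\bar\psi\otimes\bar\psi$-mass at most $2e^{-d_0y^2/2}$. Taking $y=2\sqrt{n/d_0}$ shows that $\{|r|>r_*\}$ has mass at most $2e^{-2n}$.

*(iv) Second moment.* We have $\mathbb E_{\mathbb G^n}(\Lambda-1)(\Lambda'-1)=(1+\mathbb E_{\mathbb G}FF')^n-1$. This is at most $e^{n\rho(q)}-1$ when $|r|\le r_*$, and at most $e^n$ always. Hence, for every $M'$,
$$\mathbb E_{\mathbb G^n}\big(\mathbb E_{\theta,\omega}[\bar\psi(\theta)(\Lambda_{\theta,\omega}-1)]\big)^2\le0.06+2e^{-n}.$$
Since $0.1+\sqrt{0.06}<1/2$, (8) follows. ∎

*Proof of Lemma 5.* For $f=\sum_j\hat f_j\mathrm{He}_j/\sqrt{j!}$, we use the standard identities
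$$\mathbb Ef(G)f(G')=\sum_j\hat f_j^2r^j,\qquad\mathbb Ef(G+z)=\sum_j\hat f_jz^j/\sqrt{j!}.\tag{9}$$
The second expression extends to an entire function of $z$.

(a) Take the Hermite function $f_K(y)=\mathrm{He}_K(\sqrt2y)e^{-y^2/2}/\sqrt{K!}$, which is bounded by one (Indritz, 1961). A change of variables gives
$$\mathbb Ef_K(G)g(G)=(2\cdot K!)^{-1/2}\,\mathbb E\,\mathrm{He}_K(G)g(G/\sqrt2).$$
This vanishes for polynomials $g$ of degree below $K$, so (9) gives the correlation bound. For $g(y)=e^{-y}$, it equals $(2\cdot K!)^{-1/2}e^{1/4}(-1/\sqrt2)^K$.

(b) Let $W$ be the Taylor polynomial of degree $K-1$ at $-1$ of $z^{-K}(1+e^{z+1/2})$. Put $I(z)=z^KW(z)=\sum_{K\le j<2K}b_jz^j$. Then $I(z)-1-e^{z+1/2}$ vanishes to order $K$ at $-1$. Cauchy's estimate on $|z+1|=1/2$ bounds the $j$th coefficient of $W$ at $-1$ by $2^{K+1+j}$. Hence $|I(z)|\le C^K$ for $|z|\le2$, and $|b_j|\le C^K$. Define
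$$k_+=\sum_jb_j\mathrm{He}_j,\qquad k_-(y)=1+e^{-y}-e^{-y}k_+(y).$$
The linear identity holds by definition. The pointwise bound follows from $|\mathrm{He}_j(y)|=|\mathbb E(y+\mathrm iG)^j|\le(|y|+\sqrt j)^j$, and it implies $\mathbb Ek_\pm(G)^2\le(CK)^{2K}$.

Next,
$$\mathbb Ek_+(G+z)=I(z),\qquad\mathbb Ek_-(G+z)=e^{1/2-z}\big\{1+e^{z-1/2}-I(z-1)\big\}.$$
Both functions vanish to order $K$ at zero and are bounded by $C^K$ on the unit disc. By (9) and Cauchy's estimate, the squared $j$th Hermite coefficient of $k_\pm$ is zero for $j<K$, and is at most $C^Kj!\le C^K(2K)^j$ for $K\le j<2K$. The terms $j\ge2K$ contribute at most $|r|^{2K}(CK)^{2K}$ to the correlation. Summing gives the claim. ∎

*Proof of Theorem 4.* Both parts use densities relative to $\mathbb G$ of the form
$$p=c_0\big\{1+e^{St}+(e^{S\delta u}-1)k_S(t)+\lambda\mathbf 1\{S=1\}\,Yf(t)w(u)\big\},\tag{10}$$
where $f$ and $k_\pm$ come from Lemma 5, $|w|\le1$ and $|\lambda|\le1/4$. These integrate to one. Let $p_\pm$ be the average of $p$ over $Y$ when $S=\pm1$. The identity in Lemma 5(b) gives $p_+=e^{t+\delta u}p_-$. So, wherever $p>0$, the PS model holds with $\Delta=(0,\delta\omega)$.

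We generate $Y_0,Y_1$ independently of $Z$ given $X$, with the conditional laws prescribed by (10). Control outcomes then have mean zero. If $p>0$ everywhere, the IPW identity gives
$$\tau=\frac{c_0\lambda}2\,\mathbb E[f(G)e^{-G}]\;\mathbb E[w(G)e^{-\delta G}].\tag{11}$$

Two families that satisfy Lemma 4 with the same $R_\theta$ have mixtures within total variation $1/2$ of each other. By Le Cam's method, the minimax risk is then at least a constant times the squared distance between their sets of parameter values.

**Case (I).** Take $\delta=0$, $w=1$, $f=f_K$ and $\lambda^2=\min\{1/16,\,1/(20nr_*^K)\}$. Then $p>0$, and $X$ has density $c_0(1+\cosh t)$ relative to $N(0,I_d)$, so the model lies in $\mathcal P$. It has exactly the form (7), with $R_\theta=e^{St-1/2}\mathbb G$ and $F=\lambda\mathbf 1\{S=1\}Yf_K(t)$. Lemma 4 applies with $\rho=\lambda^2r_*^K$, since $e^{1/20}<1.06$. Comparing the two signs of $\lambda$ in (11) proves (I).

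**Case (II).** Fix a small $\eta>0$, and set
$$\ell=\frac{\log n}{\log\log n},\quad x_1=\frac{1-\sigma}{a+1},\quad x_2=\frac{1-\sigma}a,\quad K_1=\lfloor x_1\ell\rfloor,\quad K_2=\lfloor(x_2+\eta)\ell\rfloor.$$
Take $k_\pm$ of order $K_1$, $f=f_{K_2}$, $w=\operatorname{sign}$, $\lambda=\pm1/4$ and $\delta=\pm n^{-x_1-\eta}$. Write $p=c_0(1+F)+c_0g$, where
$$F=(e^{S\delta u}-e^{\delta^2/2})k_S(t)+\lambda\mathbf 1\{S=1\}Yf(t)w(u),\qquad g=e^{St}+(e^{\delta^2/2}-1)k_S(t).$$
Here $g$ depends on neither $\omega$ nor the signs of $\delta$ and $\lambda$.

*Positivity.* Let $L=4\sqrt{\log n}$ and $\mathcal A=\{|t|,|u|\le L\}$. For $|t|\le L$, Lemma 5(b) gives $|k_S(t)|\le e^L(C\log n)^{K_1}=n^{x_1+o(1)}$. On $\mathcal A$, each term of $p$, $F$ and $g$ containing $k_S$ is therefore at most $n^{-\eta+o(1)}=o(e^{-L})$ in magnitude. It follows that $p$ and $1+F$ are positive on $\mathcal A$, and that $g$ is positive on $\{|t|\le L\}$.

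Let $P_{\theta,\omega}$ be $p\mathbb G$ restricted to $\mathcal A$ and normalized. Let $R_\theta$ be $g\mathbb G$ restricted to $\{|t|\le L\}$ and normalized. Restricting $X$ does not change the PS. The density of $X$ relative to $N(0,I_d)$ lies between $c\mathbf 1_{\mathcal A}$ and $C\cosh t$, and $\mathbb G(\mathcal A^c)\le4n^{-8}$. Hence $P_{\theta,\omega}\in\mathcal P$.

Since $|\delta|(CK_1)^{K_1}\to0$, we have $\mathbb E_{\mathbb G}F^2\le1$ and $\mathbb E_{\mathbb G}g^2\le C$. In particular, $\mathrm{KL}(R_\theta\|\mathbb G)\le C$. By Cauchy–Schwarz, the restrictions change the measures by $\mathcal O(n^{-4})$ in $L^1$, and $\mathbb E_{\mathbb G}|1+F|\le1+\mathcal O(n^{-4})$. For the same reason, (11) holds up to $\mathcal O(n^{-4})$.

*Indistinguishability.* The two terms of $F$ are orthogonal across any two prior draws, because $Y$ is centered under $\mathbb G$. The pairs $(t,t')$ and $(u,u')$ are independent, with correlations $r$ and $q$. Also,
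$$\operatorname{Cov}(e^{\delta u},e^{\delta u'})=e^{\delta^2}(e^{\delta^2q}-1)\le C\delta^2q,$$
and $|\mathbb Ew(u)w(u')|\le q$ by (9). For $|r|\le r_*=(\log n)^{-a+o(1)}$, Lemma 5 yields
$$\begin{aligned}|\mathbb E_{\mathbb G}FF'|&\le Cq\Big[\delta^2\big\{(CK_1r_*)^{K_1}+(CK_1r_*)^{2K_1}\big\}+r_*^{K_2}\Big]\\&\le q\,n^{o(1)}\big[n^{-2x_1-2\eta-(a-1)x_1}+n^{-a(x_2+\eta)}\big]\le q\,\frac sn\,n^{-\eta/2}=:\rho(q).\end{aligned}$$
The variable $sq$ is hypergeometric. Hoeffding's comparison with sampling with replacement gives
$$\mathbb Ee^{n\rho(q)}\le\exp\big\{(2s^2/d)(e^{n^{-\eta/2}}-1)\big\}\to1.$$
Lemma 4 thus applies to all four choices of signs.

*Separation.* The two signs of $\delta$ give sets of differences $\Delta$ at distance at least $\sqrt2|\delta|$, since $q\ge0$. Hence $\mathcal R_\Delta\ge cn^{-2x_1-2\eta}$. Next, $|\mathbb E\operatorname{sign}(G)e^{-\delta G}|=\mathbb E\sinh|\delta G|\ge c|\delta|$. Comparing the two signs of $\lambda$ in (11) gives
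$$\mathcal R_\tau\ge\frac{c\,\delta^2}{2^{K_2}K_2!}=n^{-2x_1-x_2-3\eta-o(1)}.$$
Letting $\eta\downarrow0$ proves (II). ∎

## Appendix C. Proofs of the Main Results

For the upper bounds, use (1) with $\nu=\max\{1,\kappa^2d/(2B)\}$. In each case below, $\nu=n^{o(1)}$, so (3) ensures that Appendix A applies. Recall that $\ell=\log n/\log\log n$ and $N=n^{1-\sigma+o(1)}$.

*Proof of Theorem 1.* (I) Suppose $\nu=n^{o(1)}$, and set all three degrees to a large fixed $K$. Then $A_K=n^{o(1)}$, and Theorem 3 gives $\limsup\mathcal R_\tau\le C(C/K)^K$. Let $K\to\infty$.

Conversely, suppose $d/B\ge n^\epsilon$ along a subsequence. There $r_*\le n^{-\epsilon'}$ for some $\epsilon'>0$. Theorem 4(I) with a fixed $K\ge1/\epsilon'$ bounds the risk away from zero.

(II) Suppose $\nu=\mathcal O(1)$, and set all degrees to $K=\lfloor2\ell\rfloor$. Then $A_K=n^{o(1)}$ and $(C/K)^K=n^{-2+o(1)}$. Theorem 3 gives $\mathcal R_\tau\le C/n+n^{-2(1-\sigma)+o(1)}=\mathcal O(1/n)$.

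Conversely, if $d/B\to\infty$ along a subsequence, then $r_*\to0$ there. Theorem 4(I) with $K=1$ gives $n\mathcal R_\tau\ge c\min\{n,1/r_*\}\to\infty$. ∎

*Proof of Theorem 2.* For fixed $x>0$ and $K=\lfloor x\ell\rfloor$, we have $K^K=n^{x+o(1)}$ and $A_K^2=n^{(a-1)x+o(1)}$. Choose $K_1,K_2,K_3$ with
$$x=\frac{1-\sigma}{a+1},\qquad x=\frac{1-\sigma}a,\qquad x=\frac1a,$$
respectively. Then each $A_{K_j}\le n$, and
$$\varepsilon_1^2=n^{-\frac{2(1-\sigma)}{a+1}+o(1)},\qquad\varepsilon_2^2=n^{-\frac{1-\sigma}a+o(1)},\qquad\Big(\frac C{K_3}\Big)^{K_3}+\frac{\nu A_{K_3}^2}n=n^{-\frac1a+o(1)}.$$
Since $2/(a+1)\ge1/a$, Lemma 3 and Theorem 3 give the upper bounds.

Theorem 4(I) with $K=\lfloor\ell/a\rfloor$ gives $\mathcal R_\tau\ge n^{-1/a-o(1)}$, and Theorem 4(II) gives the remaining lower bounds. ∎
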